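# On the number of Newton systems in the augmented Lagrangian subproblems for fused lasso problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the semismooth Newton augmented Lagrangian method of [Li, Sun and Toh, SIAM J. on Optimization, 28 (2018), pp. 1842–1866] is applied to a fused lasso problem with $m$ observations and $n$ features, every subproblem minimizes a piecewise quadratic function of $m$ variables. Each piece carries its own Newton system. We ask how many pieces there can be when $m$ is fixed and $n$ is large. For the lasso the answer is of order $n^m$. We prove that for the fused lasso it is $n^{2m}$, up to a polylogarithmic factor. Firstly, the upper bound is obtained by recovering the fused blocks from comparisons on a binary tree and counting the outcomes of these comparisons in $\Re^{2m}$. Secondly, we construct subproblems in which a single Newton path meets $\Omega(n^{2m})$ different Newton matrices. Finally, we show that if the penalty is replaced by a monotonicity constraint, the exact order is $n^{\lfloor 3m/2\rfloor}$.

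## 1 Introduction

Let $\lambda_1\ge0$ and $\lambda_2>0$, and let $p(x):=\lambda_1\|x\|_1+\lambda_2\|Bx\|_1$ be the fused lasso regularizer [14] on $\Re^n$, where $(Bx)_i=x_i-x_{i+1}$. For $A\in\Re^{m\times n}$ and $b\in\Re^m$, Li, Sun and Toh [11] minimize $\frac12\|Ax-b\|^2+p(x)$ by applying an augmented Lagrangian method to the dual problem. Given a multiplier $\tilde x\in\Re^n$ and a penalty parameter $\sigma>0$, their subproblem is, up to an additive constant,

$$\min_{y\in\Re^m}\Big\{\Psi(y):=\frac12\|y\|^2+\langle b,y\rangle+\frac1{2\sigma}\|\mathrm{Prox}_{\sigma p}(\tilde x-\sigma A^Ty)\|^2\Big\}.\tag{1}$$

The function $\Psi$ is strongly convex, and its gradient

$$\nabla\Psi(y)=y+b-A\,\mathrm{Prox}_{\sigma p}(\tilde x-\sigma A^Ty)\tag{2}$$

is piecewise affine. They solve (1) by a semismooth Newton method with matrices $I_m+\sigma AMA^T$, where the generalized Jacobian $M$ averages over some blocks of consecutive coordinates and annihilates the others.

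The analysis in [11] explains why a single Newton system is cheap. In this paper we ask how many different ones a subproblem can contain. By the *number of pieces* of (1) we mean the least number of closed convex polyhedra that cover $\Re^m$ and on each of which $\nabla\Psi$ is affine. Let $N_p(m,n)$ be its maximum over $A$, $b$ and $\tilde x$. Since the method is aimed at data with few observations and many features, we fix $m$ and let $n$ grow.

This number also controls the *Newton path* from a point $y^0$,

$$\{y\in\Re^m\mid\nabla\Psi(y)=\theta\,\nabla\Psi(y^0),\ 0\le\theta\le1\},\tag{3}$$

which is the curve traced by Newton's method with infinitesimal steps. Katzenelson's algorithm [9] follows it to the exact solution, solving one Newton system in each piece that it enters. Since $\nabla\Psi$ is a bijection that maps each piece onto a convex set, no piece is entered twice.

For the lasso [10], the pieces are cut out by $n$ pairs of parallel hyperplanes, and their maximal number is $\Theta(n^m)$. For the fused lasso, a wall between two pieces depends on three indices, so the same argument gives only $O(n^{3m})$. The earlier counts known to us concern regularization paths. The path $t\mapsto\mathrm{Prox}_{t\|B\cdot\|_1}(v)$ has at most $n$ segments, because its blocks never split [7, 8]. The lasso path with a general design can have exponentially many segments when $m=n$ [12]. The closest work is that of Bento, Furmaniak and Ray [3], who showed that the path of the fused lasso with *unequal weights* has $\Theta(n^2)$ segments in the worst case. Their upper bound argument, combined with the upper bound theorem for polytopes, gives the exponent $\lfloor5m/2\rfloor$ for our problem (Proposition 4).

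We show that the true exponent is $2m$. For every fixed $m$ there are constants $c_m,C_m>0$ such that, for all large $n$,

$$c_m\,n^{2m}\le N_p(m,n)\le C_m\,n^{2m}\log^{6m}n.$$

The lower bound is attained along one Newton path. For $m=1$ no logarithm is needed. We also treat the indicator function of the monotone cone, for which the order is exactly $n^{\lfloor3m/2\rfloor}$. Thus sparsity, monotonicity and fusion lead to the three exponents $m$, $\lfloor3m/2\rfloor$ and $2m$.

The paper is arranged as follows. Section 2 describes the cells of the proximal mapping and gives a counting lemma for polyhedra. The upper and lower bounds are proved in Sections 3 and 4, respectively. Section 5 deals with the monotone cone, and Section 6 concludes.

We close this section with some notation. Intervals of indices are sets of integers, and $\mathbf 1$ is a vector of ones. For $v,x\in\Re^n$ we write $S_i=v_1+\dots+v_i$ and $X_i=x_1+\dots+x_i$, with $S_0=X_0=0$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $m$. Replacing $(A,p,\tilde x,\sigma)$ by $(\sqrt\sigma A,\sqrt\sigma p,\tilde x/\sqrt\sigma,1)$ does not change $\Psi$. We therefore take $\sigma=1$, and we write $\lambda:=\lambda_2$.

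## 2 Some preliminary results

In this section, we first reduce the counting of pieces to the counting of certain degenerate points. We then give the tool with which such points will be counted.

### 2.1 The cells of the proximal mapping

Let $T:=\mathrm{Prox}_{\lambda\|B\cdot\|_1}$. By [7, Proposition 1],

$$\mathrm{Prox}_p(v)=\mathrm{sign}(T(v))\circ\max(|T(v)|-\lambda_1,0).\tag{4}$$

Summing the optimality conditions gives the taut string description of $T$ (see [5]). Namely, $x=T(v)$ if and only if $X_n=S_n$ and, for $0<i<n$,

$$|X_i-S_i|\le\lambda,\qquad X_i-S_i=\lambda\,\mathrm{sign}(x_{i+1}-x_i)\ \text{ whenever }x_{i+1}\ne x_i.\tag{5}$$

The *knots* of $x=T(v)$ are $0$, $n$ and the indices $i$ with $x_i\neq x_{i+1}$. If $j<k$ are consecutive knots, then $(j,k]$ is a *block*. An index $i$ is *touching* if it is not a knot and $|X_i-S_i|=\lambda$.

Let $s\in\{-1,0,1\}^{n-1}$ and put $s_0=s_n=0$. Let $X^s(v)$ be the piecewise linear interpolant of the values $S_i+\lambda s_i$ at the indices $i\in\{0,n\}\cup\mathrm{supp}(s)$. For $0<i<n$, define the affine functions

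$$\phi^s_i(v):=\begin{cases}X^s_i-S_i,&s_i=0,\\ s_i\,(X^s_{i+1}-2X^s_i+X^s_{i-1}),&s_i\ne0.\end{cases}$$

The *cell* $C_s$ is the open polyhedron given by

$$|\phi^s_i(v)|<\lambda\ \text{ if }s_i=0,\qquad\phi^s_i(v)>0\ \text{ if }s_i\ne0.\tag{6}$$

**Proposition 1.** *It holds that*

(i) *the gradients of $\phi^s_1,\dots,\phi^s_{n-1}$ are linearly independent, so the closure $\bar C_s$ is given by the weak form of (6);*

(ii) *on $\bar C_s$, the partial sums of $T(v)$ are $X^s(v)$, so $T$ is affine there;*

(iii) *the cells are disjoint and their closures cover $\Re^n$;*

(iv) *for $v\in\bar C_s$, the $i$th condition in (6) becomes an equality exactly when $i$ is touching. A vector with $t$ touching indices lies in at most $2^t$ of the sets $\bar C_s$.*

*Proof.* The linear parts of the $\phi^s_i$ are obtained by putting $\lambda=0$. If they all vanish at $v$, then $S=X^s$ and $X^s$ is linear, so $v$ is a multiple of $\mathbf 1$. This proves (i). Part (ii) follows from (5).

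By (5), every $v$ lies in $\bar C_s$ for $s_i=\mathrm{sign}(x_{i+1}-x_i)$, where $x=T(v)$. By (ii), no other $s$ can satisfy $v\in C_s$. This proves (iii).

The first claim of (iv) follows from (ii). If $v\in\bar C_s$ and $i$ is not touching, then $s_i=\mathrm{sign}(x_{i+1}-x_i)$. If $i$ is touching, then $s_i\in\{0,(X_i-S_i)/\lambda\}$. This gives the second claim. □

Let $Q(m,n)$ be the largest number of cells met by the image of an affine map $v:\Re^m\to\Re^n$. Thus $Q(0,n)=1$. For $1\le m<n$, call the map *generic* if the following two conditions hold for every $s$:

- any $m$ of the functions $\phi^s_i\circ v$ have linearly independent gradients;
- no $m+1$ of them take values in $\{0,\pm\lambda\}$ at the same point.

Generic maps are dense by Proposition 1(i). Since cells are open, $Q(m,n)$ is attained by a generic map.

A *corner* of a generic map is a point $y$ such that $v(y)$ has exactly $m$ touching indices $i_1,\dots,i_m$. Let $(j_l,k_l]$ be the block containing $i_l$; these blocks need not be distinct. Write $X_i=S_i+\lambda\varepsilon_i$ at the knots and the touching indices, so that $\varepsilon_i\in\{0,\pm1\}$. Then $y$ satisfies the $m$ affine equations which say that

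$$\text{the three points }\big(i,\,S_i(y)+\lambda\varepsilon_i\big),\ i\in\{j_l,i_l,k_l\},\text{ are collinear},\qquad l=1,\dots,m.\tag{7}$$

**Proposition 2.** *For a generic map, each corner is the unique solution of its system (7), and the number of cells met is at most $2^m$ times the number of corners.*

*Proof.* With $s_i=\mathrm{sign}(x_{i+1}-x_i)$, system (7) reads $\phi^s_{i_l}(v(y))=\lambda\varepsilon_{i_l}$. It is nonsingular by genericity.

If the cell $C_s$ is met, the nonempty polyhedron $v^{-1}(\bar C_s)$ has $m$ independent constraint normals, so it has a vertex. Exactly $m$ constraints are active there. By Proposition 1(iv), this vertex is a corner, and it serves at most $2^m$ cells. □

The next proposition takes care of the $\ell_1$ term and of data that are not generic.

**Proposition 3.** *Let $H:=4n(n+1)$. Then $N_p(m,n)\le\sum_{t=0}^m\binom Ht\,Q(m-t,n)$.*

*Proof.* On a cell, each coordinate of $T(v)$ has the form $(S_k+\lambda s_k-S_j-\lambda s_j)/(k-j)$. Setting these functions equal to $\pm\lambda_1$ gives at most $H$ hyperplanes in $\Re^n$. Cut all cells by all of these hyperplanes. By (4), $\mathrm{Prox}_p$ is affine on the closure of each refined cell.

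Let $Q_h(m)$ be the largest number of open refined cells met by an affine image of $\Re^m$ after $h$ cuts. If the image meets both halves of a cell that has just been cut, then it meets that cell inside the new hyperplane, and the preimage of the new hyperplane is a hyperplane of $\Re^m$. Hence
$$Q_h(m)\le Q_{h-1}(m)+Q_{h-1}(m-1).$$
By induction, the stated sum bounds the number of refined cells met.

If the image lies in none of the finitely many hyperplanes that bound refined cells, then it is covered by the closures of the refined cells that it meets. The map $y\mapsto\tilde x-A^Ty$ is a limit of such maps. Along a subsequence, the family of cells met is constant. The closures of the cells in this family cover the limiting image, and their preimages give the required cover of $\Re^m$. □

### 2.2 A counting lemma for polyhedra

The following lemma is Seidel's proof of the asymptotic upper bound theorem [13], adapted to groups of constraints of different sizes.

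**Lemma 1.** *Let a polyhedron $\mathcal P$ be defined by finitely many linear inequalities, and let $G_1,\dots,G_r$ be sets of these inequalities, not necessarily disjoint. Consider the affine subspaces $F\subseteq\mathcal P$ that are solution sets of $r$ linearly independent equations, the $t$th of which is obtained by making a member of $G_t$ active. Their number is at most*

$$\sum_{R\subseteq\{1,\dots,r\}}\min\Big\{\prod_{t\in R}|G_t|,\ \prod_{t\notin R}|G_t|\Big\}\le2^r\prod_{t=1}^r|G_t|^{1/2}.$$

*Proof.* Assume that $r\geq1$ and that one such $F$ exists. Every constraint function is bounded above on $F$, hence constant on it. So the constraint normals span a space of dimension $r$. Choose a vector $c$ in this space that is not spanned by any $r-1$ normals.

Let $F$ come from the inequalities $\langle a_t,z\rangle\le\beta_t$, $t=1,\dots,r$. Write $c=\sum_t\alpha_ta_t$, where all $\alpha_t\ne0$, and let $R:=\{t\mid\alpha_t<0\}$. On the face of $\mathcal P$ where the chosen inequalities with $t\in R$ are active, we have $\langle c,z\rangle\le\sum_t\alpha_t\beta_t$, with equality exactly on $F$. Thus $F$ is determined by the chosen inequalities with $t\in R$. The same argument with $-c$ shows that it is also determined by those with $t\notin R$. Summing over $R$ completes the proof. □

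A direct application gives a first bound. For $m=1$ this is the argument of [3].

**Proposition 4.** *It holds that $Q(m,n)=O(n^{\lfloor5m/2\rfloor})$.*

*Proof.* There are $O(n^{2m})$ choices for the ends $j_l,k_l$ in (7) and their signs. Fix one. Require, for each $l$, that the chord through the two end points in (7) lie within vertical distance $\lambda$ of $S_i(y)$ for all $j_l<i<k_l$. This gives $m$ groups of at most $2n$ linear inequalities in $y$. Every corner with these blocks satisfies all of them, and it is the unique solution of a system made of one active inequality from each group. By Lemma 1, there are $O(n^{\lfloor m/2\rfloor})$ such corners. Now apply Proposition 2. □

## 3 An upper bound on the number of pieces

Proposition 4 uses only the fact that the string stays in the tube along a block. In this section, we also use the fact that it bends at both ends of the block. This lets us recover the three indices in (7) from comparisons in which the value of the block is treated as an additional variable.

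### 3.1 Recovering a block from a profile

Fix a balanced binary tree whose leaves are $0,\dots,n$ in their natural order. It has $L:=\lceil\log_2(n+1)\rceil+1$ levels. We identify each *node* with its interval of leaves, and we denote the left and right children of a node $I$ by $I^-$ and $I^+$. Nodes on the same level are disjoint, so

$$\sum_{\text{nodes }J\subseteq I}|J|\le L|I|.\tag{8}$$

Let $f=(f_0,\dots,f_n)$ be a real sequence. An interval $J$ is *calm* if $\max_Jf-\min_Jf\le2\lambda$. Let $I$ be a node that is not a leaf. The *profile* of $f$ on $I$ records, for every node $J\subsetneq I$,

- whether $J$ is calm;
- one minimizer and one maximizer of $f$ on $J$, namely the leftmost ones if $J\subseteq I^-$ and the rightmost ones if $J\subseteq I^+$.

Storing the winners on a binary tree is the device of kinetic tournaments [2].

**Lemma 2.** *Let $(j,k]$ be a block of $x=T(v)$ on which $x$ has the value $h$. Let $I$ be the smallest node containing $j$ and $k$, and put $f_i:=S_i-hi$.*

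(i) *The node $I$ and the profile of $f$ on $I$ leave at most $2L+1$ possibilities for each of $j$ and $k$.*

(ii) *If $j$, $k$ and the number $t\le m$ of touching indices in the block are also given, then at most $(4mL)^t$ possibilities remain for the set of these indices.*

*Proof.* The quantity $X_i-hi$ has a constant value $z$ on $[j,k]$. By (5),

$$z-\lambda\le f_i\le z+\lambda,\qquad j\le i\le k.\tag{9}$$

(i) We have $j\in I^-$ and $k\in I^+$. Let $c:=\max I^-$, so that $j\le c<k$. One possibility is $j=0$. Suppose that $j>0$ and $x_j<x_{j+1}=h$. Then $f_j=z-\lambda$.

Let $j'<j$ be the largest index such that $j'=0$ or $x_{j'}>x_{j'+1}$. Then $x_{j'+1}\le\dots\le x_j<h$, and hence $X_i-hi>z$ for $j'\le i<j$. By (5),

$$f_i>z-\lambda\quad(j'\le i<j),\qquad\text{and}\qquad f_{j'}>z+\lambda\ \text{ if }j'>0.$$

Let $w$ be the largest index in $[j',j)$ with $f_w>z+\lambda$. If there is none, then $j'=0$ and we put $w:=-1$. In both cases, (9) and the last display show that

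$$(w,c]\text{ is calm, and }j\text{ is the leftmost minimizer of }f\text{ on }(w,c].\tag{10}$$

If $w\notin I^-$, then $j\in I^-\subseteq(w,c]$, so $j$ is the recorded minimizer on $I^-$.

If $w\in I^-$, let $J\subseteq I^-$ be the smallest node containing $w$ and $j$. It is not calm, since $f_w-f_j>2\lambda$. By (10), every node inside $I^-$ that lies to the right of $J$ is calm. Thus $J$ is the rightmost node of its level inside $I^-$ that is not calm, and so it is determined by its level and the profile. Moreover, $j\in J^+\subseteq(w,c]$, so $j$ is the recorded minimizer on $J^+$.

This leaves at most $L$ possibilities when $x_j<x_{j+1}$. The case $x_j>x_{j+1}$ is the same with maximizers in place of minimizers. The claim for $k$ follows by reversing the order of the indices.

(ii) The touching indices of the block are those $i\in(j,k)$ at which one of the bounds in (9) is attained. We find them one at a time. After removing those already found, the rest of $(j,k)$ consists of at most $m$ intervals. The maximal nodes contained in these intervals number at most $2mL$, and all of them are proper subsets of $I$. One of these nodes contains a touching index. By (9), its recorded minimizer or its recorded maximizer is then touching. So there are at most $4mL$ candidates at each step. □

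### 3.2 Counting the profiles

Let $v:\Re^m\to\Re^n$ be affine, and put $f_i(y,h):=S_i(y)-hi$.

**Proposition 5.** *Let $I_1,\dots,I_m$ be nodes that are not leaves. To each $(y,h_1,\dots,h_m)\in\Re^{2m}$ associate the $m$-tuple whose $l$th entry is the profile of $f(y,h_l)$ on $I_l$. The number of tuples that occur is*

$$O\Big(\sum_e\ \prod_{l=1}^m(L|I_l|)^{e_l}\Big),$$

*where the sum is over all integers $e_1,\dots,e_m\ge1$ with $e_1+\dots+e_m\le2m$.*

*Proof.* We first remove ties. Choose one witness point in $\Re^{2m}$ for each tuple that occurs. Let $\omega_{l,i}>0$ be strictly increasing in $i$ on $I_l^-$ and strictly decreasing on $I_l^+$. For $i\in I_l$, define the affine functions

$$g_{l,i}:=f_i(y,h_l)+\epsilon\,\omega_{l,i},\qquad\bar g_{l,i}:=f_i(y,h_l)-2\lambda-\epsilon\,\omega_{l,i}.$$

For small $\epsilon>0$, the following statements hold at every witness, for every $l$ and every node $J\subsetneq I_l$:

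(a) the recorded minimizer on $J$ is the unique minimizer of $g_{l,\cdot}$ on $J$;

(b) the recorded maximizer on $J$ is the unique maximizer of $\bar g_{l,\cdot}$ on $J$;

(c) $\max_J\bar g_{l,\cdot}<\min_Jg_{l,\cdot}$ if $J$ is calm, and the reverse strict inequality holds if it is not.

These statements survive a small change of the constant terms of the functions $g_{l,i},\bar g_{l,i}$. Regard an equality between two of these functions as an edge of a graph. If $2m+1$ equalities forming a forest hold at one point, then the linear dependence of their gradients imposes a nontrivial linear equation on the constant terms. We choose the constant terms so that this never happens. Then, at every point of $\Re^{2m}$, at most $4m$ of the functions take part in equalities.

For a given tuple, (a)–(c) form a system of strict linear inequalities. It defines a nonempty open polyhedron $\mathcal R$, and different tuples give disjoint polyhedra. Choose a minimal face $F$ of $\bar{\mathcal R}$. Near a point of $F$, the functions have at most $(4m)!$ strict orderings, and the ordering determines the tuple. So each $F$ is chosen for at most $(4m)!$ tuples, and it suffices to count the faces $F$.

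The face $F$ is an affine subspace. It is the solution set of $r$ linearly independent active constraints, for some $r\ge0$. Each of these has a *label*, consisting of an index $l$, a node $J\subsetneq I_l$ and one of the types (a), (b), (c). Let $r_l$ be the number of these constraints with index $l$. The variable $h_l$ occurs only in constraints with index $l$, so $r\le2m-|\{l\mid r_l=0\}|$. Equivalently,

$$\sum_{l=1}^m\max\{r_l,1\}\le2m.\tag{11}$$

Fix the $r$ labels, and let $J_1,\dots,J_r$ be their nodes. For the $t$th label, with index $l$, introduce a new variable $\zeta_t$. Impose

- $\zeta_t\le g_{l,i}$ for all $i\in J_t$, if the type is (a) or (c);
- $\zeta_t\ge\bar g_{l,i}$ for all $i\in J_t$, if the type is (b) or (c).

This defines a polyhedron $\mathcal P\subseteq\Re^{2m+r}$ that depends only on the labels. Lift $F$ by letting $\zeta_t$ be the common value of the two functions in its $t$th equation. Since $F\subseteq\bar{\mathcal R}$, the lifted subspace lies in $\mathcal P$. It is the solution set of $2r$ independent active constraints, two for each $t$, and each of these two belongs to a group of size $|J_t|$. By Lemma 1, at most $4^r\prod_t|J_t|$ faces have the given labels.

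Summing over the labels and using (8), we get at most $\prod_l(12L|I_l|)^{r_l}$ faces for each $(r_1,\dots,r_m)$. The result follows from (11) with $e_l:=\max\{r_l,1\}$. □

We can now prove the main theorem of this section.

**Theorem 1.** *For every fixed $m\ge1$, it holds that $N_p(m,n)=O(n^{2m}\log^{6m}n)$. Moreover, $N_p(1,n)=O(n^2)$.*

*Proof.* Let $n>m$ and consider a generic map. Given a corner $y$, let $h_l$ be the value of $T(v(y))$ on $(j_l,k_l]$, and let $I_l$ be the smallest node containing $j_l$ and $k_l$. The *code* of the corner consists of the nodes $I_1,\dots,I_m$ and the tuple of profiles at $(y,h_1,\dots,h_m)$.

For $e\ge1$, inequality (8) gives $\sum_I|I|^e\le L(n+1)^e$, where the sum is over all nodes. Since all the exponents in Proposition 5 are at least one, the total number of codes is

$$O\Big(\sum_e\ \prod_{l=1}^mL^{e_l+1}(n+1)^{e_l}\Big)=O(n^{2m}L^{3m}).$$

By Lemma 2, a code leaves $O(L^{2m})$ possibilities for the list of blocks. This list shows how many touching indices each block contains, so $O(L^m)$ possibilities then remain for the touching indices. There are $O(1)$ possibilities for the signs in (7). By Proposition 2, these data determine the corner, and

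$$Q(m,n)=O(n^{2m}L^{6m}).$$

The first assertion now follows from Proposition 3. The second follows from Propositions 3 and 4. □

## 4 A Newton path with many Newton systems

In this section, we show that the exponent in Theorem 1 is attained. We first make one variable drive a block through quadratically many positions. We then couple $m$ copies of this construction.

### 4.1 The construction for one observation

As in the weighted example of [3], an oscillating tail sweeps the string repeatedly across a convex chain. Here the tube has constant width, and the chain is supplied by the data. For the coupling we need two further properties: the construction works at every small scale, and one linear functional vanishes in each of its cells.

Let $q\ge2$ and $\mathcal K:=\{1,\dots,q-1\}^2$. For $\kappa=(j,k)\in\mathcal K$, let $P_\kappa\in\Re^{2q\times2q}$ be the matrix that averages the coordinates in $(j,q+k]$ and leaves the others unchanged. These matrices are distinct.

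**Proposition 6.** *There exist $v^\circ,w^0,d,d'\in\Re^{2q}$ with the following property. For every $\kappa\in\mathcal K$ there are numbers $t_\kappa$ and $c_\kappa\ne0$ and a bounded open neighborhood $U_\kappa$ of $w^0+t_\kappa d$ such that*

(i) *for all sufficiently small $\rho>0$, the set $v^\circ+\rho U_\kappa$ lies in one cell, and $T(v^\circ+\rho w)=\rho P_\kappa w$ for all $w\in U_\kappa$;*

(ii) *$\langle d',P_\kappa(w^0+td)\rangle=c_\kappa(t-t_\kappa)$ for all $t\in\Re$.*

*Proof.* Put $\tau_i:=1$ for $1\le i\le q$ and $\tau_{q+a}:=(-1)^{a+1}$ for $1\le a<q$. Let $v^\circ$ have the partial sums $-\lambda\tau_i$ for $0<i<2q$, and total sum zero. For a small $\epsilon>0$, define $w^0$ and $d$ by requiring that $w^0+td$ have the partial sums

$$W_i=\epsilon i^2\quad(0\le i\le q),\qquad W_{q+a}=(-1)^a(a-t)\quad(1\le a\le q).$$

Let $\kappa=(j,k)$, and let $\ell_j(i):=\epsilon(2ji-j^2)$ be the tangent of the parabola $\epsilon i^2$ at $j$. Define $t_\kappa$ by $W_{q+k}=\ell_j(q+k)$. Then $t_\kappa\to k$ as $\epsilon\to0$.

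Take $t=t_\kappa$, and let $Z_i$ be the partial sums of $P_\kappa(w^0+td)$. They equal $\ell_j(i)$ on $[j,q+k]$ and $W_i$ elsewhere. We claim that, for small $\epsilon$ and $0<i<2q$,

$$\tau_i(Z_i-W_i)<0\ \text{ if }j<i<q+k,\qquad\tau_i(Z_{i+1}-2Z_i+Z_{i-1})>0\ \text{ otherwise}.\tag{12}$$

The first expression equals $-\epsilon(i-j)^2$ for $j<i\le q$. For $i=q+a$ with $1\le a<k$, it tends to $a-k<0$. The second expression equals $2\epsilon$ for $i<j$ and $\epsilon$ for $i=j$. It tends to $1$ for $i=q+k$, and to $4(a-k)$ for $i=q+a$ with $k<a<q$. This proves (12). Fix one $\epsilon$ that works for all $\kappa$.

The inequalities (12) persist for the partial sums $W$ of $w$ and $Z$ of $P_\kappa w$, for all $w$ in a bounded open neighborhood $U_\kappa$ of $w^0+t_\kappa d$. Let $s_i:=0$ for $j<i<q+k$ and $s_i:=\tau_i$ for the other $0<i<2q$. For $v=v^\circ+\rho w$ we have $X^s(v)=\rho Z$. If $s_i=0$ and $\rho$ is small, then

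$$\tau_i\,\phi^s_i(v)=\lambda+\rho\,\tau_i(Z_i-W_i)\in(-\lambda,\lambda).$$

If $s_i\neq0$, then $\phi^s_i(v)>0$ by (12). Hence $v\in C_s$, and (i) follows from Proposition 1(ii).

For (ii), put $d'_i:=2(-1)^{i-1}$ for $i<q$, $d'_q:=(-1)^{q-1}$, and $d'_i:=0$ for $i>q$. For $1\le j<q$,

$$\sum_{i>j}d'_i=(-1)^j,\qquad\sum_{i\le j}(2i-1)\,d'_i=-2j(-1)^j.$$

The $i$th entry of $P_\kappa(w^0+td)$ is $\epsilon(2i-1)$ for $i\le j$. For $j<i\le q$ it is $h(t):=(W_{q+k}-W_j)/(q+k-j)$. Therefore

$$\langle d',P_\kappa(w^0+td)\rangle=(-1)^j\big(h(t)-2j\epsilon\big).$$

The affine function $h$ is not constant, and $h(t_\kappa)=2j\epsilon$. This proves (ii). □

### 4.2 Coupling the observations

We now place $m$ copies on decreasing scales, so that the oscillations of each copy drive the next. Cascades of this kind are familiar from exponential examples for pivoting and path-following methods [6, 12].

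**Theorem 2.** *Let $q:=\lfloor n/(2m)\rfloor\ge2$. There exist $A$, $b$, $\tilde x$ and $y^0$ such that the Newton path (3) contains $(q-1)^{2m}$ points near each of which $\Psi$ is quadratic, and the Hessians at these points are pairwise distinct. In particular, $N_p(m,n)\ge(q-1)^{2m}$.*

*Proof.* Let $\eta>0$ be small. For $u\in\Re^m$, put $u_{m+1}:=0$ and

$$w_l:=w^0+u_l\,d+\eta\,u_{l+1}\,d',\qquad v^{(l)}:=v^\circ+\eta^lw_l,\qquad l=1,\dots,m.$$

Add $n-2mq$ further segments $v^{(l)}:=0\in\Re$, $l>m$. Concatenate the vectors $v^{(l)}+(\lambda_1+l)\mathbf 1$. At each junction, subtract $\lambda$ from the entry on the left and add $\lambda$ to the entry on the right. This lowers the partial sum at the junction by $\lambda$ and changes no other partial sum.

The resulting vector has the form $\tilde x+Eu$. The $l$th column of $E$ contains $\eta^ld$ in segment $l$ and, if $l>1$, it contains $\eta^ld'$ in segment $l-1$. Its other entries are zero. Put

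$$A:=\eta^{-m}E^T,\qquad y:=-\eta^mu,$$

so that $\tilde x-A^Ty=\tilde x+Eu$.

Fix $(\kappa_1,\dots,\kappa_m)\in\mathcal K^m$, and suppose that $w_l\in U_{\kappa_l}$ for all $l\le m$. For small $\eta$, Proposition 6(i) gives $T(v^{(l)})=\eta^lP_{\kappa_l}w_l$, and all entries of these vectors are less than $1/2$ in absolute value. The concatenation of the vectors $T(v^{(l)})+(\lambda_1+l)\mathbf 1$ then jumps upwards at every junction. It satisfies (5) for the data $\tilde x+Eu$, with no touching index, and all its entries exceed $\lambda_1$. By (4),

$$\mathrm{Prox}_p(\tilde x+Eu)=\bar x+\big(\eta P_{\kappa_1}w_1,\dots,\eta^mP_{\kappa_m}w_m,0\big),$$

where $\bar x$ equals $l$ on segment $l$. Moreover, $\mathrm{Prox}_p$ is affine near $\tilde x+Eu$, with Jacobian

$$M=\mathrm{Diag}(P_{\kappa_1},\dots,P_{\kappa_m},I_{n-2mq}).\tag{13}$$

By (2), for $1\le l<m$ the $(l+1)$th coordinate of $-\eta^m(\nabla\Psi(y)-b+A\bar x)$ is

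$$\eta^{2l+1}\Big[\langle d',P_{\kappa_l}w_l\rangle+\eta\,\langle d,P_{\kappa_{l+1}}w_{l+1}\rangle+\eta^{2(m-l)-1}u_{l+1}\Big].\tag{14}$$

Set the $m-1$ brackets in (14) equal to zero, and add the equation $u_m=t_{\kappa_m}$. This is a square linear system in $u$ whose coefficients are polynomials in $\eta$. By Proposition 6(ii), at $\eta=0$ it is nonsingular, with solution $u_l=t_{\kappa_l}$. So for small $\eta>0$ it has a solution with $w_l\in U_{\kappa_l}$ for all $l$, as was supposed. Fix one $\eta$ that works for all tuples in $\mathcal K^m$.

We have found $(q-1)^{2m}$ points $y$ with distinct Jacobians (13), and their gradients differ only in the first coordinate. Order these points by that coordinate. Choose $b$ so that the gradient vanishes at the first point, and let $y^0$ be the last point. Then all the points lie on (3).

It remains to separate the Hessians $I_m+AMA^T$. For distinct symmetric matrices $M$ and $M'$, the equation $A(M-M')A^T=0$ defines a proper algebraic subset of $\Re^{m\times n}$. Perturb $A$ slightly to avoid these finitely many subsets, and move each of our points, including $y^0$, so that its gradient keeps its value. Since $\Psi$ is strongly convex with modulus one, the points move continuously with $A$. Hence the Jacobians (13) do not change, and the first assertion follows.

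Finally, in any finite cover of $\Re^m$ by closed polyhedra on which $\nabla\Psi$ is affine, each of these Hessians is the Hessian on some full-dimensional member. This gives the bound on $N_p(m,n)$. □

**Remark 1.** *Multiplying $A$ by a nonzero scalar does not change the number of pieces. So the bound on the number of pieces holds even for subproblems whose Newton matrices are all arbitrarily close to $I_m$. The long Newton path, in contrast, was built from widely separated scales. Theorem 2 is a lower bound for methods that follow (3). It is not an iteration bound for the line search method in [11], which can pass over many pieces in one step.*

## 5 The monotone cone

In this section, we replace $p$ in (1) by the indicator function $\delta_K$ of the cone $K:=\{x\in\Re^n\mid x_1\le\dots\le x_n\}$. The Jacobians of the projector onto $K$ are the same block averaging matrices as those of $T$. Nevertheless, the exponent is different.

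**Theorem 3.** *Let $n\ge2m$ and $q:=\lfloor n/(2m)\rfloor$. Then*

$$q^{\lfloor3m/2\rfloor}\le N_{\delta_K}(m,n)\le16^m(n+1)^{\lfloor3m/2\rfloor}.$$

*Proof.* A vector $x\in K$ is the projection of $v$ if and only if $X_i\le S_i$ for all $i$, with equality at the knots. The cells are now indexed by $s\in\{0,1\}^{n-1}$. Define $X^s$ and $\phi^s_i$ as before with $\lambda=0$, and replace the first condition in (6) by $\phi^s_i<0$. An index that is not a knot is touching if $X_i=S_i$. With these changes, Propositions 1 and 2 and the limiting argument in Proposition 3 hold with the same proofs. For the upper bound it therefore suffices to show that a generic map has at most $8^m(n+1)^{\lfloor3m/2\rfloor}$ corners.

Consider the polyhedron of all $(y,z_1,h_1,\dots,z_m,h_m)\in\Re^{3m}$ such that

$$z_l+h_li\le S_i(y),\qquad0\le i\le n,\quad1\le l\le m.$$

Given a corner, let $i\mapsto z_l+h_li$ be the affine function that agrees with $X$ on $[j_l,k_l]$. Since $X$ is convex and $X\le S$, this gives a point of the polyhedron. The $3m$ inequalities with $i\in\{j_l,i_l,k_l\}$ are active there, and by Proposition 2 they determine the point. Lemma 1, with $3m$ groups of size $n+1$, gives the required bound.

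For the lower bound, we first use two variables. Take two segments of length $2q$, indexed by $\nu\in\{0,\frac12\}$, with the partial sums

$$S^\nu_i=\epsilon i^2\quad(0\le i\le q),\qquad S^\nu_{q+a}=a^2-2ay_1+y_2+\nu(y_1-a)\quad(1\le a\le q).$$

At $y=(k,k^2)$ we have $S^\nu_{q+a}=(a-k)^2-\nu(a-k)$. This vanishes for $a=k$ and is positive for every other integer $a$.

Let $j_0,j_{1/2},k\in\{1,\dots,q\}$, and let $\ell_j$ be as in the proof of Proposition 6. The two equations $S^\nu_{q+k}=\ell_{j_\nu}(q+k)$ have a unique solution $y$, which tends to $(k,k^2)$ as $\epsilon\to0$. At this $y$, consider the sequence that equals $\ell_{j_\nu}$ on $[j_\nu,q+k]$ and $S^\nu$ elsewhere. For small $\epsilon$, it lies strictly below $S^\nu$ on $(j_\nu,q+k)$, and its second differences are positive at all other interior indices.

Hence the projection of segment $\nu$ has no touching index. Its blocks are $(j_\nu,q+k]$ and singletons. This partition determines $(j_\nu,k)$, so the two segments together realize $q^3$ different pairs of partitions. In the same way, one segment with $y_1=k=1$ fixed realizes $q$ partitions with the single variable $y_2$.

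Take $\lfloor m/2\rfloor$ copies of the first construction on disjoint pairs of variables, and one copy of the second if $m$ is odd. Pad with segments of length one to reach length $n$. Concatenate all the segments after adding constants that increase so rapidly that, at the finitely many points used, their projections jump upwards at each junction. The projection of the concatenation is then the concatenation of the projections.

We obtain $q^{\lfloor3m/2\rfloor}$ open cells with distinct Jacobians. A small perturbation of $A$ makes the Hessians distinct, as in the proof of Theorem 2. □

**Remark 2.** *The upper bound does not use the equal spacing of the indices, so the proof also counts coherent monotone paths [4]. Let a $D$-dimensional polytope, $D\geq3$, have at most $n$ vertices, on which a linear function $\theta$ takes distinct values. Its coherent monotone paths are the lower boundaries of its images under $(\theta,g)$, for generic linear functions $g$. Modulo $\theta$ and positive scaling, these $g$ lie in two affine spaces of dimension $m=D-2$. Conversely, a small perturbation of the points $(i,S_i(0),\nabla S_i)\in\Re^{m+2}$ turns our lower bound construction into such a polytope. Hence, for fixed $D$, the maximal number of coherent monotone paths is $\Theta(n^{\lfloor3(D-2)/2\rfloor})$. The earlier bounds known to us are $\Omega(n^{D-2})$ and $O(n^{3D-6})$, from [1].*

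## 6 Conclusion

We determined the growth exponent of the number of pieces in the augmented Lagrangian subproblems for fused lasso problems with a fixed number $m$ of observations. It is $2m$, twice the exponent for the lasso, and one Newton path already attains it. For the monotone cone the exponent is $\lfloor3m/2\rfloor$. Our bounds are tight up to constant factors for the monotone cone, and for the fused lasso with $m=1$. We have not settled whether the logarithmic factor in Theorem 1 is needed when $m\ge2$.
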